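# Penrose's Limit Theorem for Liquid Democracy – A Priori Voting Power in Large Delegation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the LD Penrose-Banzhaf measure of Colley, Delemazure and Gilbert under weighted majority rule. Let $r_i$ be the expected weight of the voters whose delegation chain passes through voter $i$, and let $\sigma$ be the standard deviation of the margin. On an arbitrary network, we bound the relative error made by approximating $i$'s power by $\sqrt{2/\pi}\,r_i/\sigma$.

Suppose that each of the $n$ voters votes directly with probability bounded away from zero, and that a constant fraction have weight one. Then the error vanishes for all voters whenever $\max_i r_i=o(\sqrt n)$, and this order is sharp. If, in addition, each single delegation has probability $o(1/\log n)$, power is asymptotically proportional to PageRank. With unit weights and uniformly random actions, the error also vanishes on undirected networks of bounded degeneracy that satisfy a fourth-moment condition on the degrees. On such forests, power is asymptotically proportional to degree plus three. Finally, for simple majority and every $n\ge2$, we prove the conjecture that power on the complete digraph with equal weights strictly increases with the probability of delegating.

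## 1 Introduction

Two laws make the Penrose-Banzhaf measure usable in large electorates (Penrose 1946, 1952; Banzhaf 1965). The *square-root law* says that each of $n$ equal voters has power about $\sqrt{2/(\pi n)}$ under simple majority. *Penrose's limit theorem* says that, under suitable conditions, power in a weighted majority game is asymptotically proportional to weight. Together, they let one read power off the rules of the election.

Colley, Delemazure and Gilbert (2023) extended the measure to proxy voting (PV) and liquid democracy (LD), where votes may be delegated through a network. They proved that their measure is #P-hard to compute and gave pseudo-polynomial algorithms for two kinds of network. Their simulations showed that power is closely tied to in-degree and that delegation flattens differences in weight. They also conjectured that, for equal voters on the complete digraph, more delegation means more power. These observations raise the question of what Penrose's two laws become when votes can be delegated.

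**Our contribution.** We show that, under weighted majority, the role of a voter's weight is taken by her *reach* $r_i$, the expected weight that passes through her. The law is
$$\mathcal M_i\sim\sqrt{\frac2\pi}\;\frac{r_i}{\sigma},\tag{1}$$
where $\mathcal M_i$ is her power and $\sigma$ is the standard deviation of the margin.

- Theorem 1 bounds the relative error in (1) on an arbitrary network, allowing cycles and arbitrary positive integer weights.
- Suppose that direct voting has probability bounded below and that a constant fraction of the weights equal one. Then (1) holds for all voters if every reach is $o(\sqrt n)$ (Theorem 2). If each single delegation also has probability $o(1/\log n)$, reach can be replaced by PageRank (Corollary 1).
- The order $\sqrt n$ is sharp. For every $a>0$, proportionality fails in a PV election with largest reach asymptotic to $a\sqrt n$ (Theorem 3).
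- With unit weights and uniformly random actions, (1) holds on undirected networks of bounded degeneracy under a moment condition on the degrees (Theorem 4). On such forests we obtain a closed formula in the degrees (Corollary 2).
- We prove the conjecture of Colley et al. for simple majority, the rule used in their examples and experiments (Theorem 5).

### Related Work

**Voting power in large games.** Lindner and Machover (2004) proved Penrose's limit theorem at quota $1/2$ under divisibility conditions on the weights, using a local limit theorem. They also showed that it needs some such condition. It can fail at other quotas (Lindner and Owen 2007), so we keep the quota at $1/2$. Kurz (2018) discusses further limit results. In these works the weights are fixed. With delegations, the weights cast are random and dependent, and a voter's own weight is correlated with those of her rivals.

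**Power in liquid democracy.** Zhang and Grossi (2021) define a Banzhaf index for a given delegation graph. Another line of work measures influence by centrality, such as PageRank (Boldi et al. 2011). Closest to us, Grossi and Nitsche (2025) propose *expected voting weight*. Grossi et al. (2026) axiomatise it and identify it with Random Walk Decay centrality when each voter has at most one possible delegate. In that setting, reach is exactly their quantity. Grossi and Nitsche ask how it relates to power indices. Theorem 2 gives conditions under which it is asymptotically proportional to the LD Penrose-Banzhaf measure, and Theorem 3 shows how proportionality to reach can break down. We know of no earlier limit theorem for this measure.

**Techniques.** We borrow size-biasing along a random path from branching processes (Lyons, Pemantle and Peres 1995). Our moment bounds follow the disjoint-path method of percolation (Aizenman and Newman 1984), and Lemma 2 uses a subadditivity argument of Halász (1977). For Abel polynomials and forests, see Pitman (2002).

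## 2 Model

A set $V$ of $n$ voters with positive integer weights $w_i$ decides on a binary proposal. Each voter votes for it, votes against it, or delegates to another voter. The *chain* of $j$ starts at $j$ and follows delegations. If it ends at a direct voter, $j$ receives that voter's vote. If it enters a cycle, $j$ abstains. The *margin* is the weight in favour minus the weight against, and the proposal is accepted iff the margin is positive.

**Definition 1.** Voter $j$ *follows* $i$ if $i$ lies on the chain of $j$; in particular, $i$ follows herself. We write $X_i$ for the total weight of the followers of $i$. The followers of a direct voter form a *bloc*. A bloc of weight one is a *unit bloc*.

Note that $X_i$ does not depend on $i$'s own action.

### 2.1 Modelling a priori voting power

Voters act independently. Voter $i$ delegates to $j\ne i$ with probability $p_{ij}$. She votes directly with probability $v_i=1-\sum_jp_{ij}$, and is then equally likely to be for or against. Let $P=(p_{ij})$, with $p_{ii}=0$.

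This covers both assumptions of Colley et al. Let $d_i$ be the out-degree of $i$ in the underlying network. Under *individual uniformity*, $i$ delegates with some probability $p_d^i$, to a uniformly chosen out-neighbour. Under *global uniformity*, her $d_i+2$ actions are equally likely.

**Definition 2** (Colley et al. 2023). The *LD Penrose-Banzhaf measure* $\mathcal M_i$ is the probability that $i$ is critical, i.e., that the proposal passes if she votes for it and fails if she votes against it.

If $S_i$ is the margin among the voters who do not follow $i$, then
$$\mathcal M_i=\mathbb P(-X_i<S_i\le X_i).$$

**Definition 3.** The *reach* of $i$ is $r_i=\mathbb E X_i$, and her *size-biased reach* is $b_i=\mathbb E[X_i^2]/r_i$. We also set
$$\sigma^2=\sum_jv_j\,\mathbb E X_j^2,\qquad \kappa=\sum_jv_j\,\mathbb E X_j^4,\qquad \nu=\sum_jv_j\,\mathbb P(X_j=1).$$

Thus $\sigma^2$ is the variance of the margin, $\nu$ is the expected number of unit blocs, and $\nu\le\sigma^2$.

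A *path* $\gamma$ is a non-empty sequence of distinct voters. Let $w(\gamma)$ be the weight of its first voter and $p(\gamma)$ the product of the $p_{jk}$ along it. The path is *present* if each of its voters except the last delegates to the next. Then
$$r_i=\sum_{\gamma\text{ ending at }i}w(\gamma)\,p(\gamma).\tag{2}$$

**Example 1.** Take the undirected network $a-b-c$ with unit weights and global uniformity. Then $r_b=1+\frac13+\frac13=\frac53$ and $r_a=1+\frac14+\frac1{12}=\frac43$. Both values equal $(d_i+3)/3$.

We measure the accuracy of (1) by
$$\operatorname{err}_i=\left|\frac{\sigma\mathcal M_i}{r_i}-\sqrt{\frac2\pi}\right|.$$
The letter $C$ denotes a constant that may change from line to line. Proofs not given in the main text are in the appendix.

## 3 A limit theorem for arbitrary networks

**Theorem 1.** *There is an absolute constant $C$ such that, for every $P$ and all weights with $\nu>0$, and every voter $i$,*
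$$\operatorname{err}_i\le C\left(\frac{\sqrt\kappa}{\sigma\sqrt\nu}+\frac{b_i}{\sigma}\right).$$

The ratio $\sqrt\kappa/\sigma$ is the typical weight of the blocs that carry the variance. The first term is small when the unit blocs, whose margin fluctuates by $\sqrt\nu$, can fill the gaps left by those blocs. The second term is small when $i$'s own following is small compared with the margin.

The idea of the proof is to force one random path towards $i$ to be present. This extracts the factor $r_i$ exactly and barely disturbs the other blocs. What remains is an ordinary weighted voting game.

The same idea gives an estimate that does not need the margin to be close to Gaussian.

**Proposition 1.** *Let $\theta$ be the probability that the margin is $0$ or $1$. If $\nu>0$, then $|\mathcal M_i/r_i-\theta|\le Cb_i/\nu$ for every $i$, with $C$ absolute.*

Hence power is proportional to reach among the voters with $b_i=o(\nu\theta)$, however large the other voters' followings are.

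We next give a condition that involves the reaches alone. Let
$$\Lambda=\frac{\sum_jr_j^4}{n\sum_jr_j^2}\le\frac{\max_jr_j^2}{n}.$$

**Theorem 2.** *Let $\varepsilon\in(0,1)$. Suppose that $v_j\ge\varepsilon$ for all $j$ and that at least $\varepsilon n$ voters have weight one. Then $\varepsilon\|r\|_2^2\le\sigma^2\le\|r\|_2^2$. If $\Lambda\le1$, then*
$$\max_i\operatorname{err}_i\le C_\varepsilon\Lambda^{1/5}.$$
*In particular, for fixed $\varepsilon$, (1) holds uniformly over all voters whenever $\max_jr_j=o(\sqrt n)$.*

Nothing else is assumed about the network. When delegations are spread over many neighbours, both $r_i$ and $\sigma$ can be obtained from one linear system. Let $\mathrm{pr}$ be the solution of
$$\mathrm{pr}_i=w_i+\sum_j\mathrm{pr}_j\,p_{ji}.$$
Under individual uniformity with a common $p_d$, this is, up to scaling, PageRank with damping factor $p_d$ and personalisation $w$.

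**Corollary 1.** *Under the assumptions of Theorem 2 with $\varepsilon$ fixed, suppose that $\Lambda\to0$ and $\max_{j,k}p_{jk}=o(1/\log n)$. Then, uniformly in $i$,*
$$\mathcal M_i\sim\sqrt{\frac2\pi}\;\frac{\mathrm{pr}_i}{\|\mathrm{pr}\|_2}.$$

This is Penrose's formula for a weighted majority game whose weights are the PageRank scores.

## 4 Proxy voting

In the PV setting, $m$ proxies always vote. Each other voter delegates with probability $p_d$ to a uniformly chosen proxy. With unit weights, a delegator has reach $1$ and a proxy has reach $1+p_d(n-m)/m$. For fixed $p_d<1$, Theorem 2 therefore gives (1) whenever $m/\sqrt n\to\infty$.

One might expect (1) to hold as soon as $m\to\infty$, since every reach is then $o(\sigma)$. This is false.

**Theorem 3.** *Fix $a>0$. Consider PV with unit weights, $p_d=1/2$, and an odd number $m\sim\sqrt n/(2a)$ of proxies. Then $\max_jr_j\sim a\sqrt n$ and $\Lambda\to a^2$. For a delegator $i$ and a proxy $j$,*
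$$\frac{\sigma\mathcal M_i}{r_i}\to\sqrt{\frac2\pi}\,\vartheta(a),\qquad\liminf\frac{\sigma\mathcal M_j}{r_j}\ge\sqrt{\frac2\pi},$$
*where*
$$\vartheta(a)=\sum_{k\in\mathbb Z}(-1)^ke^{-\pi^2k^2/(2a^2)}<1.$$

So the condition $\Lambda\to0$ cannot be replaced by $\Lambda\le c$ for any constant $c>0$. The reason is arithmetic. An odd number of nearly equal blocs cannot tie, and a delegator matters only when the random fluctuations bridge the gap.

## 5 Liquid democracy on undirected networks

Under global uniformity, a voter of high degree rarely votes directly, so Theorem 2 does not apply. On undirected networks we can use reversibility instead.

A graph is *$k$-degenerate* if its vertices can be ordered so that each has at most $k$ earlier neighbours. Forests, planar graphs, graphs of bounded degree and preferential attachment graphs all have bounded degeneracy.

**Theorem 4.** *Consider an undirected $k$-degenerate network, $k\ge1$, with unit weights and global uniformity. Then*
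$$\frac{d_i+2}{k+2}\le r_i\le\frac{d_i+3}{3},$$
*and $\sigma^2$ is within a factor $C_k$ of $\sum_j(d_j+2)^2$. If $\Lambda\le1$, then $\max_i\operatorname{err}_i\le C_k\Lambda^{1/5}$. In particular, for fixed $k$, (1) holds uniformly over all voters whenever*
$$\sum_j(d_j+2)^4=o\Big(n\sum_j(d_j+2)^2\Big).\tag{3}$$

**Corollary 2.** *On forests satisfying (3), with unit weights and global uniformity, we have uniformly in $i$*
$$\mathcal M_i\sim\sqrt{\frac3\pi}\;\frac{d_i+3}{\sqrt{\sum_j\big(d_j^2+4d_j+12+\frac3{d_j+2}\big)}}.$$

**Example 2.** In Theorem 4, let $k$ be fixed and let the $j$-th largest degree be of order $\sqrt{n/j}$, the profile associated with preferential attachment. Then $\Lambda$ has order $1/\log n$, so $\mathcal M_i$ has order $(d_i+2)/\sqrt{n\log n}$. A voter of bounded degree loses a factor of order $\sqrt{\log n}$ compared with direct democracy.

## 6 Liquid democracy with complete digraph

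Let each voter delegate with probability $p_d$ to a uniformly chosen other voter. Suppose that $p_d<1$ is fixed, the weights are bounded with mean $\bar w$, and a constant fraction of them equal one. Solving for PageRank gives $\mathrm{pr}_i\sim w_i+p_d\bar w/(1-p_d)$. By Corollary 1, power is then asymptotically that of a direct vote with weights
$$(1-p_d)\,w_i+p_d\,\bar w.$$
This quantifies the flattening effect observed by Colley et al.

With equal weights, we get $\mathcal M_i\sim\sqrt{2/(\pi n)}$ for every fixed $p_d<1$. Their conjecture thus concerns a lower-order term, and it needs an exact argument.

**Theorem 5.** *On the complete digraph with $n\ge2$ voters of equal weight and simple majority, $\mathcal M_i$ is strictly increasing in $p_d\in[0,1]$.*

Let $A_t(x)=x(x+t)^{t-1}$, with $A_0=1$. This Abel polynomial is the sum of $x^{\#\text{roots}}$ over the rooted forests on $t$ labelled vertices. Define
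$$B_t(x)=\sum_{k+l=t}\binom tk\operatorname{sgn}(1+k-l)\,A_k(x+1)A_l(x),\qquad\beta_t=2^{-t}\binom t{\lfloor t/2\rfloor}.$$
The key step is the following positive expansion.

**Lemma 1.** *There are numbers $a_{t,j}\ge0$, independent of $x$, such that*
$$B_t(x)=\beta_tA_t(2x+1)+\sum_{j=1}^ta_{t,j}\,(2x+1+t)^{t-j}.$$
*For each $t\ge1$, some $a_{t,j}$ is positive.*

*Proof of Theorem 5.* We may take unit weights. As $\mathcal M_i$ is a polynomial in $p_d$, it suffices to treat $p_d>0$. Put $m=n-1$, $y=m/p_d\ge m$ and $x=(y-m)/2$. Each delegation has probability $1/y$, and each of the two direct votes has probability $x/y$. We show that $\mathcal M_i$ strictly decreases in $y$.

Let $i$ vote in favour. The probability that $k$ other voters end up in favour, $l$ end up against and $z$ abstain is
$$\frac{m!}{k!\,l!\,z!}\;\frac{A_k(x+1)A_l(x)(z-1)^z}{y^m}.$$
Indeed, the first group forms a forest whose roots vote in favour or delegate to $i$. The second forms a forest whose roots vote against, and the third delegates within itself.

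Exchanging the two votes shows that $\mathcal M_i=\mathbb E\operatorname{sgn}(1+k-l)$. Write $t=k+l$ and $z=m-t$, so that $2x+1+t=y+1-z$. By Lemma 1,
$$\mathcal M_i=\sum_{t=0}^m\beta_t\,\mu_t(y)+\sum_{t=1}^m\sum_{j=1}^t\binom mt(z-1)^za_{t,j}\,\frac{(y+1-z)^{t-j}}{y^m},\tag{4}$$
where
$$\mu_t(y)=\binom mt(z-1)^z\,\frac{(y+1-m)(y+1-m+t)^{t-1}}{y^m}$$
is the probability that exactly $t$ other voters do not abstain.

Where $\mu_t>0$, the derivative $\partial_y\log\mu_t$ is $(t-1)/(y+1-m+t)$ plus a term independent of $t$. This increases with $t$, so the law $\mu(y)$ is stochastically increasing in $y$. Since $\beta_t$ is non-increasing in $t$, the first sum in (4) is non-increasing in $y$.

Each non-zero term of the second sum is positive, with logarithmic derivative
$$\frac{m-z-j}{y+1-z}-\frac my=\frac{m(z-1)-y(z+j)}{y(y+1-z)}<0,$$
because $y\ge m$. At least one term with $t=m$ is non-zero, which gives strictness. ∎

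## 7 Comparison with experiments

Table 1 compares our formulas with the values sampled by Colley et al. The PV rows use (1), and the other rows use the flattened weights of Section 6. No parameter is fitted.

| Setting | Voter | Formula | Sampled |
|---|---|---|---|
| PV, 20 proxies | proxy | 0.149 | 0.149 |
| | delegator | 0.050 | 0.049 |
| PV, 50 proxies | proxy | 0.094 | 0.095 |
| | delegator | 0.063 | 0.063 |
| Complete digraph | weight 1 (50 voters) | 0.055 | 0.057 |
| | weight 2 (30 voters) | 0.073 | 0.075 |
| | weight 5 (20 voters) | 0.127 | 0.131 |

*Table 1: Predicted and sampled power for $n=100$ and $p_d=0.5$.*

In their preferential attachment experiment, voters of degree $4$, $10$, $20$ and $42$ have power about $0.068$, $0.126$, $0.218$ and $0.439$. Dividing by $d_i+3$ gives values between $0.0094$ and $0.0098$. Those networks are not forests, so this only illustrates Corollary 2.

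## 8 Conclusion

Under the conditions of Theorems 2 and 4, Penrose's laws carry over to liquid democracy with reach in place of weight. This connects the probability of being critical with centrality-based measures of influence, and Theorem 3 shows that the connection can break when reaches are of order $\sqrt n$.

Two questions remain open. Theorem 5 covers simple majority only, and we do not know whether the conjecture holds for every quota. Also, we do not determine the power of all voters when $\Lambda$ does not tend to zero, as happens for very heavy-tailed degrees. Proposition 1 gives only partial information there.

## A Omitted Proofs

### A.1 Three lemmas

The first lemma concerns a game with fixed weights.

**Lemma 2.** *Let $a_1,\dots,a_m$ be positive integers, $u$ of which equal one. Put $s^2=\sum a_j^2$ and $\lambda=(\sum a_j^4)^{1/2}/s$. Let $Z=\sum\pm a_j$, with independent fair signs. For an integer $y\ge1$, let $\psi=\mathbb P(-y<Z\le y)/y$. Then*
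$$\psi\le\frac1{\max\{y,\sqrt u\}},\qquad\Big|s\psi-\sqrt{2/\pi}\Big|\le C\Big(\frac\lambda{\max\{y,\sqrt u\}}+\frac ys\Big).$$

*Proof.* The interval $(-y,y]$ contains exactly $y$ integers with the parity of $Z$. If $u\ge1$, each has probability at most $u^{-1/2}$. This gives the first bound.

Note that $\lambda\ge1$ and, by Cauchy–Schwarz, $\sum a_j^3\le\lambda s^2$. By the Berry–Esseen theorem, the distribution function of $Z/s$ is within $C\lambda/s$ of the standard normal one. Hence $|s\psi-\sqrt{2/\pi}|\le C(\lambda/y+y/s)$.

It remains to replace $\lambda/y$ by $\lambda/\sqrt u$ when $u\ge1$. It suffices to show, for $z$ with the parity of $Z$, that
$$\Big|s\,\mathbb P(Z=z)-\sqrt{2/\pi}\,e^{-z^2/(2s^2)}\Big|\le C\lambda/\sqrt u.\tag{5}$$
With $\chi(t)=\prod\cos(a_jt)$, Fourier inversion gives
$$\mathbb P(Z=z)=\frac1\pi\int_{-\pi/2}^{\pi/2}\chi(t)\cos(zt)\,dt.$$

Put $\delta=1/(4\lambda)$. Esseen's lemma (Petrov 1975, Chapter V, Lemma 1) gives
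$$|\chi(t)-e^{-s^2t^2/2}|\le16\lambda s^2|t|^3e^{-s^2t^2/3}\qquad(|t|\le\delta).$$
The integral of this bound is at most $C\lambda/s^2$, and so is $\int_{|t|>\delta}e^{-s^2t^2/2}\,dt$. Since $s\ge\sqrt u$, both are small enough for (5).

For the remaining range, let $F(t)=\sum\sin^2(a_jt)$, so that $|\chi|\le e^{-F/2}$. We use three facts:

- $F(t)\ge s^2t^2/2$ for $|t|\le\delta$, because $\sin^2x\ge x^2-x^4/3$.
- $F(t)\ge ut^2/4$ for $|t|\le\pi/2$.
- $\sqrt{F(t-t')}\le\sqrt{F(t)}+\sqrt{F(t')}$, by Minkowski's inequality.

For $k\ge1$, let $t_k$ minimise $F$ on $I_k=[k\delta,(k+1)\delta]\cap[0,\pi/2]$, when this set is non-empty. For $t\in I_k$ we have $F(t)\ge F(t-t_k)/4\ge s^2(t-t_k)^2/8$, and also $F(t)\ge uk^2\delta^2/4$. Therefore
$$\int_\delta^{\pi/2}|\chi|\le\sum_{k\ge1}e^{-uk^2\delta^2/16}\int_{\mathbb R}e^{-s^2t^2/32}\,dt\le\frac{C\lambda}{s\sqrt u}.$$
This proves (5). ∎

The *skeleton* $D$ records who votes directly and who delegates to whom. Given $D$, the blocs vote independently and fairly. From now on, $s^2$ and $K$ denote the sums of the squares and of the fourth powers of the bloc weights, and $u$ denotes the number of unit blocs. Their means are $\sigma^2$, $\kappa$ and $\nu$.

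A *fork at $m$* is a triple of paths $(\alpha,\alpha',\beta)$, pairwise disjoint except for $m$, where $\alpha,\alpha'$ end at $m$ and $\beta$ starts at $m$. It is *present* if the three paths are present and the last voter $e(\beta)$ of $\beta$ votes directly. Each ordered pair of voters in a common bloc, equal or not, determines exactly one present fork, with $\alpha$ and $\alpha'$ starting at these voters. Hence
$$\sigma^2=\sum_{\text{forks}}w(\alpha)p(\alpha)\,w(\alpha')p(\alpha')\,p(\beta)v_{e(\beta)}\le\sum_mr_m^2.\tag{6}$$

**Lemma 3.** *We have $\operatorname{Var}(s^2)\le\kappa$ and $\operatorname{Var}(u)\le3\nu$. Consequently, $\mathbb P(u<\nu/2)\le12/\nu$ and $\mathbb E[1/(1+u)]\le14/\nu$.*

*Proof.* The quantity $s^4-K$ is a sum over present forks. Each contributes $w(\alpha)w(\alpha')$ times the sum of the squared weights of the other blocs. By independence, conditioning on a fork being present amounts to overwriting the actions of its voters. After overwriting, the other blocs are subsets of distinct original blocs. Their squared weights thus have expected sum at most $\sigma^2$. By (6), $\mathbb E[s^4-K]\le\sigma^4$.

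For a voter $k$ of weight one, let $E_k$ be the event that $\{k\}$ is a bloc. For $k\ne l$,
$$\mathbb P(E_k)=v_k\prod_{j\ne k}(1-p_{jk}),\qquad\mathbb P(E_k\cap E_l)=v_kv_l\prod_{j\ne k,l}(1-p_{jk}-p_{jl}).$$
Thus $(1-p_{kl})(1-p_{lk})\,\mathbb P(E_k\cap E_l)\le\mathbb P(E_k)\mathbb P(E_l)$. The covariance of the two events is therefore at most $p_{kl}\mathbb P(E_k)+p_{lk}\mathbb P(E_l)$. Summing gives $\operatorname{Var}(u)\le\nu+2\nu$. The last two claims follow from Chebyshev's inequality. ∎

Fix a voter $i$ and put $\xi_i=w_i$. For $j\ne i$, let $\xi_j$ be the weight of the voters whose chain first reaches $i$ through the arc $(j,i)$. Then $X_i=\sum_j\xi_j$. Put $c_k=\sum_j\mathbb E\xi_j^k$.

**Lemma 4.** *We have $c_1=r_i$, $c_k\le\mathbb EX_i^k$ and $c_k\le w_i^k+\sum_jp_{ji}\mathbb EX_j^k$. Moreover,*
$$\mathbb EX_i^2\le c_2+c_1^2,\qquad\mathbb EX_i^3\le c_3+3c_2c_1+c_1^3,$$
$$\mathbb EX_i^4\le c_4+4c_3c_1+3c_2^2+6c_2c_1^2+c_1^4.$$

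*Proof.* The first two claims are immediate. For the third, note that for $j\ne i$ we have $\xi_j\le X_j\mathbf 1\{j\text{ delegates to }i\}$, and that these two factors are independent.

For $j\neq i$, a power of $\xi_j$ is a non-negative combination of indicators that some paths with last arc $(j,i)$ are all present. If such families for different $j$ can be present together, they share no voter except $i$. They then prescribe the actions of disjoint sets of voters, so their probabilities multiply. Hence $\mathbb E\prod_j\xi_j^{e_j}\le\prod_j\mathbb E\xi_j^{e_j}$ for all non-negative integers $e_j$. Expanding $(\sum_j\xi_j)^k$ finishes the proof. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

**Size-biasing.** Independently of $D$, draw a path $\gamma$ ending at $i$ with probability $w(\gamma)p(\gamma)/r_i$. Form $D^\gamma$ from $D$ by making $\gamma$ present and letting $i$ vote directly. If $f$ is a function of the skeleton that ignores $i$'s action, expanding $X_i$ over paths gives
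$$\mathbb E[X_if(D)]=r_i\,\mathbb Ef(D^\gamma).\tag{7}$$

Let $Y$ be the value of $X_i$ in $D^\gamma$, and let $Z$ be the margin of the other blocs of $D^\gamma$. Put
$$\psi=\mathbb P(-Y<Z\le Y\mid D,\gamma)/Y.$$
Applying (7) to $f=X_i$ and to $f=\mathbb P(i\text{ is critical}\mid D)/X_i$ gives
$$\mathbb EY=b_i,\qquad\mathcal M_i/r_i=\mathbb E\psi.$$

The followers of $i$ in $D^\gamma$ are exactly the voters whose chain in $D$ meets $\gamma$. All other chains are unchanged. So the other blocs of $D^\gamma$ arise from the blocs of $D$ by deleting voters of total weight at most $Y$. Their statistics $s',K',u'$ therefore satisfy
$$s-Y\le s'\le s,\qquad K'\le K,\qquad u'\ge u-Y.$$
Since $Y\ge1$, it follows that $\max\{Y,\sqrt{u'}\}\ge\frac12\sqrt{1+u}$.

*Proof of Theorem 1.* Put $\eta=\sqrt\kappa/(\sigma\sqrt\nu)$, and note that $\sqrt\kappa/\sigma^2\le\eta$. We bound $\mathbb E|\sigma\psi-\sqrt{2/\pi}|$ on three events that cover all cases.

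*Case 1: $s\ge\sigma/2$ and $Y\le\sigma/4$.* Here $s'\ge\sigma/4$, and Lemma 2 gives
$$\Big|\sigma\psi-\sqrt{2/\pi}\Big|\le C\left(\frac{\sqrt K}{\sigma\sqrt{1+u}}+\frac Y\sigma+\frac{|s-\sigma|}\sigma\right).$$
By Cauchy–Schwarz and Lemma 3, the first term has mean at most $C\eta$. The second has mean $b_i/\sigma$. The third has mean at most $\mathbb E|s^2-\sigma^2|/\sigma^2\le\eta$.

*Case 2: $Y>\sigma/4$.* This event has probability at most $4b_i/\sigma$, and on it $\sigma\psi\le\sigma/Y\le4$.

*Case 3: $s<\sigma/2$.* By Lemma 3, this event has probability $q\le2\kappa/\sigma^4$. The first bound of Lemma 2 gives $\psi\le2/\sqrt{1+u}$. By Cauchy–Schwarz, the contribution is at most
$$q+2\sigma\sqrt q\,\sqrt{14/\nu}\le C\eta,$$
where we used $q\le\sqrt q$. Adding the three cases proves the theorem. ∎

*Proof of Proposition 1.* Condition on $D$ and $\gamma$, and let each surviving part of a bloc keep that bloc's vote. At least $u-Y$ unit blocs of $D$ survive. Let $u''$ be their number and $U$ their margin. The margin in $D$ is $U+A$, and $Z=U+A'$, where $(A,A')$ is independent of $U$ and $|A-A'|\le Y$.

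The function $g(a)=\mathbb P(U+a\in\{0,1\})$ satisfies the standard binomial estimate $|g(a+1)-g(a)|\le C/(1+u'')$. Splitting $(-Y,Y]$ into $Y$ pairs of consecutive integers shows that $\psi$ is an average of values $\mathbb Eg(A'+c)$ with $|c|<Y$. Hence
$$|\psi-\mathbb Eg(A)|\le\min\{1,\,CY/(1+u'')\}.$$
When $u\ge\nu/2$, this is at most $CY/\nu$: either $Y\ge\nu/4$ or $u''\ge\nu/4$.

Now average over $D$ and $\gamma$. The mean of $g(A)$ is $\theta$, and $\mathbb P(u<\nu/2)\le12/\nu\le12b_i/\nu$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Here constants may depend on $\varepsilon$. Let $H=\|r\|_2$ and $R=\max_jr_j$.

*Proof of Theorem 2.* We have $\sigma^2\ge\varepsilon H^2$ by Definition 3, and $\sigma^2\le H^2$ by (6). We now estimate the other quantities in Theorem 1.

*Unit blocs.* For $p\le1-\varepsilon$ we have $1-p\ge e^{-p/\varepsilon}$. Also $\sum_{j,k}p_{jk}\le n$. Jensen's inequality over the voters of weight one gives
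$$\nu\ge\varepsilon\sum_{k:\,w_k=1}\exp\Big(-\sum_jp_{jk}/\varepsilon\Big)\ge\varepsilon^2e^{-1/\varepsilon^2}n.$$

*Fourth moments.* Hölder's inequality gives $c_2\le c_1^{2/3}c_4^{1/3}$ and $c_3\le c_1^{1/3}c_4^{2/3}$. Lemma 4, Young's inequality and $w_i\le r_i$ then yield
$$\mathbb EX_i^4\le(1+\varepsilon)c_4+Cr_i^4\le(1+\varepsilon)\sum_jp_{ji}\mathbb EX_j^4+Cr_i^4.$$
Sum over $i$. Since $(1+\varepsilon)(1-\varepsilon)<1$, we obtain $\kappa\le\sum_i\mathbb EX_i^4\le C\sum_ir_i^4$. So the first term in Theorem 1 is at most $C\sqrt\Lambda$.

*Size-biased reach.* For a path $\zeta$ from $m$ to $i$, let $r(\zeta)\le r_m$ be the sum of $w(\alpha)p(\alpha)$ over the paths $\alpha$ that end at $m$ and otherwise avoid $\zeta$. The random path $\gamma$ of Section A.2 ends with $\zeta$ with probability $p(\zeta)r(\zeta)/r_i$.

Let $\zeta_t$ be the final segment of $\gamma$ with $t$ arcs, and let $z_t=r(\zeta_t)$. Put $z_t=0$ if $\gamma$ has fewer than $t$ arcs. Classifying chains by the voter at which they first meet $\gamma$ gives $\mathbb E[Y\mid\gamma]\le\sum_tz_t$.

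Fix $x\in(0,R]$. If $\zeta_t$ starts at $m$ and $z_t\ge x$, then
$$\mathbb P(z_{t+\ell}\ge x\mid\zeta_t)\le\frac1{z_t}\sum_{j:\,r_j\ge x}r_j(P^\ell)_{jm}\le(1-\varepsilon)^\ell\frac{H^2}{x^2}.$$
Apply this at the first $t$ with $z_t\ge x$. The expected number of indices $t$ with $z_t\ge x$ is then at most
$$\sum_{\ell\ge0}\min\{1,(1-\varepsilon)^\ell H^2/x^2\}\le C\log(eH/x).$$
Integrating over $x\in(0,R]$ gives $b_i\le CR\log(eH/R)$.

Finally, $H^2\ge n$ implies $R^4\le\Lambda nH^2\le\Lambda H^4$. Hence $b_i/\sigma\le C(R/H)^{4/5}\le C\Lambda^{1/5}$, and Theorem 1 applies. ∎

*Proof of Corollary 1.* Put $\delta=\max_{j,k}p_{jk}$, $\Gamma=\sum_{t\ge0}P^t$ and $\ell=\lceil3\varepsilon^{-1}\log n\rceil$. Then $\delta\ell\to0$, the rows of $\Gamma$ sum to at most $1/\varepsilon$, and the entries of $\Gamma-I$ are at most $\delta/\varepsilon$. The score $\mathrm{pr}_i$ is the sum (2) taken over all *walks* ending at $i$, with repeated voters allowed.

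Once $\Lambda\le1$, we have $R^4\le nH^2\le n^2R^2$, so the total weight is at most $n^2$. Walks with more than $\ell$ arcs thus contribute at most $n^2(1-\varepsilon)^\ell/\varepsilon=o(1)$ to $\mathrm{pr}_i$. Every other walk arises from a path with at most $\ell$ arcs by inserting a closed walk at each of its voters. These insertions multiply the path's contribution by at most $(1+\delta/\varepsilon)^{\ell+1}=1+o(1)$. Hence paths with at most $\ell$ arcs make up a fraction $1-o(1)$ of $\mathrm{pr}_i$, uniformly in $i$. In particular, $r_i\sim\mathrm{pr}_i$.

Next, extend the sum (6) to all triples of walks, dropping disjointness. The result is $\|\mathrm{pr}\|_2^2$, since the walks $\beta$ from $m$ have total probability one. Triples that are not forks make up a fraction $o(1)$ of it:

- Those in which $\alpha$ or $\alpha'$ is not a path with at most $\ell$ arcs are negligible, by the previous paragraph.
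- For the other $\alpha,\alpha'$, the walk $\beta$ returns to one of their voters with probability at most $(2\ell+1)\delta/\varepsilon$. It repeats one of its own voters with probability at most $\sum_{t\ge1}t\delta(1-\varepsilon)^{t-1}=\delta/\varepsilon^2$.
- Triples in which $\alpha,\alpha'$ share a voter $j\ne m$ contribute at most $\sum_j\mathrm{pr}_j^2\sum_{m\ne j}\Gamma_{jm}^2\le(\delta/\varepsilon^2)\|\mathrm{pr}\|_2^2$.

So $\sigma\sim\|\mathrm{pr}\|_2$, and Theorem 2 finishes the proof. ∎

### A.4 Proof of Theorem 3

A proxy has reach $R\sim a\sqrt n$ and a delegator has reach $1$, so $\Lambda\to a^2$. By Definition 3 and (6), $mR^2\le\sigma^2\le mR^2+n$. Hence $\sigma\sim R\sqrt m\sim a\sqrt{nm}$.

*Delegators.* Let $h$ be the margin among the proxies alone, which is odd. Each value of $h$ has probability at most $m^{-1/2}$, and each fixed value has probability asymptotic to $\sqrt{2/(\pi m)}$.

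Given $h$, the other $N=n-m-1$ delegators have independent votes $\pm1$ with mean $\mu=h/(2m)$. Voter $i$ is critical iff their sum equals $t$, the element of $\{-h,1-h\}$ with the parity of $N$. This has probability
$$2^{-N}\binom N{(N+t)/2}(1-\mu^2)^{N/2}\Big(\frac{1+\mu}{1-\mu}\Big)^{t/2}.$$
Since $t\mu\le0$, this is at most $N^{-1/2}e^{-a^2h^2/4}$ for large $n$. For fixed $h$, it is asymptotic to $\sqrt{2/(\pi n)}\,e^{-a^2h^2/2}$. Dominated convergence and Poisson summation give
$$\sigma\mathcal M_i\to\frac{2a}\pi\sum_{h\text{ odd}}e^{-a^2h^2/2}=\sqrt{\frac2\pi}\,\vartheta(a).$$
The series for $\vartheta(a)$ alternates with terms decreasing in $|k|$, so $\vartheta(a)<1$.

*Proxies.* Now let $h$ be the margin among the proxies other than $j$, which is even. Each fixed value again has probability asymptotic to $\sqrt{2/(\pi m)}$. Given a fixed $h$, we have $X_j/\sqrt n\to a$ in probability, and $S_j/\sqrt n$ converges in law to $ah+\mathcal N$ with $\mathcal N$ standard normal. By Fatou's lemma,
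$$\liminf\sqrt m\,\mathcal M_j\ge\sqrt{2/\pi}\sum_{h\text{ even}}\mathbb P(|ah+\mathcal N|\le a)=\sqrt{2/\pi}.$$
As $\sigma/r_j\sim\sqrt m$, the claim follows. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

Here constants may depend on $k$. Fix an order in which each voter has at most $k$ earlier neighbours. Put $\rho_i=1/v_i=(d_i+2)/2$, $H^2=\sum_i\rho_i^2$ and $R=\max_i\rho_i$. Along each edge, $\rho_ip_{ij}=1/2$. So a path $\alpha$ from $j$ to $m$ and its reverse $\bar\alpha$ satisfy
$$p(\alpha)=\rho_m\,p(\bar\alpha)\,v_j.\tag{8}$$

*Reach.* By (2) and (8),
$$r_i=\rho_i\,\mathbb P(i\text{ does not abstain}).$$
Follow $i$'s chain to the first voter who does not delegate to a later neighbour. No cycle has closed before her action, and she votes with conditional probability at least $2/(k+2)$. Thus $r_i\ge(d_i+2)/(k+2)$.

For the upper bound, suppose that $i$ delegates, and condition on the sequence of distinct voters in her chain. The last of them either votes, with two options, or closes a cycle, with at least one option. In a forest there is exactly one option of the second kind. Hence $r_i\le1+d_i/3$, with equality in forests.

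*Variance.* Consider the random walk with transition matrix $P$ that stops at $j$ with probability $v_j$. By (6) and (8),
$$\sigma^2=\sum_m\rho_m^2\phi_m,\tag{9}$$
where $\phi_m$ is the probability that three independent walks from $m$ trace paths that pairwise share only $m$. We show that $\phi_m\ge1/C$.

Let $h>k$ be a constant to be chosen. Call a voter *heavy* if her degree is at least $h-2$, and *light* otherwise. The *run* of a walk is its longest initial segment consisting of steps from heavy voters to later neighbours. A run is a path. Call it *clean* if it ends at a light voter or if the walk stops at its end. At any voter, stepping to an earlier neighbour is at most $k/2$ times as likely as stopping. So a run is clean with probability at least $2/(k+2)$.

By induction on $t$, a run is at any given voter after $t$ steps with probability at most $(k/h)^t$. Two independent runs therefore share a voter other than $m$ with probability at most
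$$\sum_{t,t'\ge1}(k/h)^{\max\{t,t'\}},$$
which tends to $0$ as $h\to\infty$. Choose $h=h(k)$ so that, with probability at least $\frac12(2/(k+2))^3$, the three runs are clean and pairwise share only $m$. Given such runs, all three walks stop at the ends of their runs with probability at least $(2/h)^3$. Hence $H^2/C\le\sigma^2\le H^2$.

*Unit blocs.* The average degree is at most $2k$, so at least $n/2$ voters have degree at most $4k$. Each of them forms a unit bloc with probability at least $(2/3)^{4k}/(2k+1)$. Thus $\nu\ge n/C$.

*A contraction.* In the rest of the proof, norms and inner products are weighted by $\rho$. The operator $P$ is then self-adjoint, and $\langle f,Pf\rangle=\sum_{\{i,j\}\text{ edge}}f_if_j$.

Let $a=\sqrt{k/(k+2)}$. On an edge with later endpoint $j$, use $2|f_if_j|\le af_i^2+f_j^2/a$. This gives
$$|\langle f,Pf\rangle|\le\frac12\sum_i\Big(ad_i+k\big(a^{-1}-a\big)\Big)f_i^2=a\|f\|_2^2.$$
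So $\|P\|_{2\to2}\le a$. Since $\|P\|_{\infty\to\infty}\le1$, the Riesz–Thorin theorem gives $\|P\|_{3\to3}\le a^{2/3}$. Hence $\Gamma=\sum_{t\ge0}P^t$ satisfies $\|\Gamma\|_{3\to3}\le C$.

*Fourth moments.* Let $m_t$ be the row vector $(\mathbb EX_i^t)_i$. Products of vectors are entrywise. We have $1\le r\le\rho$, $r^2\le m_2$ and $m_2^2\le rm_3$. Lemma 4 therefore gives
$$m_2\le m_2P+2\rho^2,\qquad m_3\le m_3P+5\rho m_2,\qquad m_4\le m_4P+15\rho m_3.$$
Reversibility gives $\sum_j\rho_jf_jp_{ji}=\rho_i(Pf)_i$. Iterating the first two inequalities thus yields
$$m_2\le2\rho\,\Gamma\rho,\qquad m_3\le10\rho\,\Gamma(\rho\,\Gamma\rho).$$
Sum the third inequality over the voters, and then use self-adjointness and Hölder's inequality:
$$\kappa=\sum_i(m_4-m_4P)_i\le150\,\langle\Gamma\rho,\rho\,\Gamma\rho\rangle\le150\,\|\rho\|_3\|\Gamma\rho\|_3^2\le C\sum_i\rho_i^4.$$

*Size-biased reach.* The bounds on $m_2$ and $r$ give $b_i\le C(\Gamma\rho)_i$. For $x\in(0,R]$, let $A=\{j:\rho_j\ge x\}$. For $j\in A$,
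$$(P^t\mathbf 1_A)_j\le a^t\|\mathbf 1_A\|_2/\sqrt{\rho_j}\le a^tH/x.$$
The left side is also at most $1$, so $(\Gamma\mathbf 1_A)_j\le C\log(eH/x)$. Applying the Markov property at the first visit to $A$ extends this bound to every starting voter. Integrating over $x$ gives $b_i\le CR\log(eH/R)$.

Since $r_i$ and $\rho_i$ agree up to constant factors, Theorem 4 now follows from Theorem 1 as at the end of the proof of Theorem 2. ∎

*Proof of Corollary 2.* In a forest, $r_i=(d_i+3)/3$. Let $m$ have degree $d$. A walk from $m$ stops at once with probability $2/(d+2)$. It traces a path through a given neighbour with probability $\frac1{d+2}\cdot\frac23$. Two paths share only $m$ iff they do not use the same neighbour. Therefore
$$\rho_m^2\phi_m=\frac2{d+2}\Big(1+d+\frac{d(d-1)}3+\frac{d(d-1)(d-2)}{27}\Big)=\frac2{27}\Big(d^2+4d+12+\frac3{d+2}\Big).$$
Substitute this into (9) and apply Theorem 4. ∎

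### A.6 Proof of Lemma 1

Fix $t$ and put $T=2x+1+t$. We write $[\,\cdot\,]$ for coefficient extraction, $\langle\cdot\rangle$ for the average over $\theta\in[-\pi,\pi]$, and $c=\cos\theta$.

*Step 1: an integral formula.* We have $A_l(x)/l!=[\omega^l](1-\omega)e^{(x+l)\omega}$. If $k+l=t$ and $d=1+k-l$, then $x+1+k=(T+d)/2$ and $x+l=(T-d)/2$. Hence
$$\binom tkA_k(x+1)A_l(x)=t!\,[\zeta^k\omega^l]\,(1-\zeta)(1-\omega)\,e^{T(\zeta+\omega)/2+d(\zeta-\omega)/2}.$$
Substitute $\zeta=se^{\mathrm i\theta}$ and $\omega=se^{-\mathrm i\theta}$, and extract the Fourier coefficient of frequency $d-1$. The right side becomes
$$t!\,[s^t]\,\Big\langle(1-2sc+s^2)\,e^{Tsc}\cos\big(\theta-d(\theta-s\sin\theta)\big)\Big\rangle.$$
This expression vanishes for integers $d$ that do not arise from a pair $(k,l)$. Multiply by $\operatorname{sgn}d$ and sum over $|d|\le t+1$. With $f(\theta)=2\sum_{d=1}^{t+1}\sin d\theta$, we get
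$$B_t(x)=t!\,[s^t]\,\Big\langle(1-2sc+s^2)\,e^{Tsc}\,\sin\theta\;f(\theta-s\sin\theta)\Big\rangle.\tag{10}$$

*Step 2: a recursion.* By Taylor's formula, $\sin\theta\,f(\theta-s\sin\theta)=\sum_jH_js^j$, where $H_j=(-1)^j\sin^{j+1}\!\theta\,f^{(j)}(\theta)/j!$. Differentiating, and telescoping the sum for $H_0$, gives
$$H_{j+1}=cH_j-\frac{\sin\theta}{j+1}\,\frac{dH_j}{d\theta},\qquad H_0=1+c-\cos((t+1)\theta)-\cos((t+2)\theta).$$
The recursion is linear and changes frequencies by at most one. So the last two terms of $H_0$ contribute to $H_j$ only frequencies at least $t+1-j$. In (10), $H_j$ is multiplied by a polynomial in $c$ of degree at most $t-j$. These contributions therefore average to zero.

We may thus replace $H_j$ in (10) by the polynomial $h_j(c)$ defined by
$$h_0=1+c,\qquad h_{j+1}=c\,h_j+\frac{1-c^2}{j+1}\,h_j'.$$
Step $j$ of this recursion maps $c^e$ to $\big(1-\frac e{j+1}\big)c^{e+1}+\frac e{j+1}c^{e-1}$. By induction, $h_j$ has degree at most $j+1$ and non-negative coefficients. Also $h_1=1+c$.

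*Step 3: positivity.* For $j\ge2$, write
$$h_j-2ch_{j-1}+h_{j-2}=(h_j-ch_{j-1})+(h_{j-2}-ch_{j-1})$$
and apply the recursion to each bracket. Treating the coefficients of $s^0$ and $s^1$ directly, we obtain
$$(1-2sc+s^2)\sum_{j\ge0}h_js^j=(1+c)(1-sc)+(1-c^2)\sum_{j\ge1}J_js^j,$$
where $J_1=1$ and
$$J_j=\frac{h_{j-1}'}j+h_{j-2}-\frac{c\,h_{j-2}'}{j-1}\qquad(j\ge2).$$
Since $\deg h_{j-2}\le j-1$, every $J_j$ has non-negative coefficients. In particular, $J_2=3/2$.

In (10), the term $(1+c)(1-sc)$ contributes
$$\big\langle(1+c)c^t\big\rangle\,(T^t-tT^{t-1})=\beta_tA_t(2x+1).$$
The remaining terms contribute $\sum_{j=1}^ta_{t,j}T^{t-j}$, with
$$a_{t,j}=\frac{t!}{(t-j)!}\,\big\langle c^{t-j}(1-c^2)J_j(c)\big\rangle.$$
The average $\langle c^e(1-c^2)\rangle$ is zero for odd $e$ and positive for even $e$. Hence all $a_{t,j}$ are non-negative. Moreover, $a_{t,1}>0$ for odd $t$, and $a_{t,2}>0$ for even $t\ge2$. ∎
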